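# Calculating the Capacity of a Loop-Free Probabilistic Program to Within One Bit is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the cost of approximating the information leakage of a probabilistic program, measured by Shannon capacity, when its code is available. Programs are loop-free Boolean circuits that read secret bits and toss fair coins. For programs of size $s$ and any fixed $\delta>0$, we show that the problem is PSPACE-complete at every additive error between $1/s$ and $s^{1-\delta}$. This holds even for programs that toss two coins, although the problem is in the polynomial hierarchy for programs that toss none. At error $2^{-s}$ the problem is EXP-complete. It is in the polynomial hierarchy when the error is a fixed fraction of the length of the secret. The upper bounds come from the Blahut-Arimoto algorithm. The lower bounds come from a program whose worst-case prior has to carry out an interactive proof.

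## 1. Introduction

The designer of an anonymity system rarely knows how it will be used. This is the reason for measuring leakage by channel capacity ([21], [11]), which is the largest amount of information that an observer obtains under any distribution of the secrets. Such a guarantee is useful only if the number can be found.

Chatzikokolakis, Chothia and Guha [10] observed that finding it with a model checker quickly runs into the size of the state space. They proposed to run the implementation, estimate its matrix of conditional probabilities, and let the Blahut-Arimoto algorithm search for the worst usage. They then asked which systems are within reach of such an analysis. Their guideline is that the number of runs should exceed the number of entries in the matrix. This excludes systems whose secret is a key, or a list of who talks to whom, because these have exponentially many inputs.

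One might hope to do better by looking at the code. When the distribution of secrets is known, sampling and approximate counting estimate the leakage without building the matrix. Approximate counting also gives the capacity of a deterministic program, and it underlies practical tools based on SAT solvers [5]. The missing case is the one needed in [10], where the program is randomised and the usage is unknown.

We show that this case is PSPACE-complete. So estimating the capacity of a loop-free program is as hard as deciding reachability in an exponentially large state space. The hard programs are simple: they check a condition on a record with three fields, and then reveal one field at random. The difficulty lies in finding the worst usage.

Our contributions, for loop-free programs of size $s$ with $n$ secret bits, are as follows.

- Proving that it is PSPACE-hard to approximate capacity to within $s^{1-\delta}$ bits, for every fixed $\delta>0$, and EXP-hard to do so to within $2^{-s}$ bits. Both results hold for programs with two coins.
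- Giving matching upper bounds for programs with any number of coins.
- Showing that error $\varepsilon n$, for fixed $\varepsilon>0$, can be achieved in the polynomial hierarchy. For a fixed number of coins the same is true of a fixed relative error, up to an additive constant.
- Extending the PSPACE-hardness to the Rényi capacity of every fixed finite positive order, for programs with many coins. Min-entropy capacity, which has infinite order, can be approximated in the polynomial hierarchy.

Section 2 covers background and earlier work, and Section 3 fixes the model. We build the hard program in Section 4 and derive the lower bounds in Section 5. Section 6 gives the upper bounds, Section 7 applies the results to other forms of leakage analysis, and Section 8 concludes. The appendix contains complete proofs.

## 2. Capacity and the cost of computing it

Logarithms are to base 2. A *channel* $W$ assigns to each input $x$ a distribution $W_x=W(\cdot|x)$ on outputs. A *prior* $Q$ on the inputs induces the output distribution $QW$. Writing $H$ for entropy and $D$ for relative entropy, the *mutual information* and the *capacity* are

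$$I(Q,W)=H(QW)-\sum_xQ(x)H(W_x),\qquad C=\max_Q I(Q,W).$$

Every output distribution $R$ satisfies

$$\sum_xQ(x)D(W_x\|R)=I(Q,W)+D(QW\|R).\tag{1}$$

Earlier complexity results on program leakage mostly concern exact questions. Yasuoka and Terauchi [28] showed that comparing the leakage of a deterministic loop-free program with a given bound is PP-hard. Programs with loops, for which reachability alone is PSPACE-hard, are treated in [7] and [8].

Allowing an error usually makes loop-free problems much easier. Stockmeyer [26] placed approximate counting in the polynomial hierarchy PH. Goldreich and Vadhan [16] showed that approximately comparing the entropies of two samplable distributions is complete for statistical zero knowledge. Fortnow et al. [15] showed that the value of a zero-sum game described by a circuit can be approximated additively in the second level of PH. Capacity is also the value of a game, so one might expect it to behave in the same way. We know of no earlier hardness result beyond PH for approximating the capacity of a loop-free classical program.

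There are hardness results for richer models, including channels with memory and feedback [1] and channels given by quantum circuits [4]. Kobayashi, Le Gall and Nishimura [18] showed that approximating the largest output entropy of a quantum circuit is complete for a class of quantum Arthur-Merlin games. All rows of our hard channels have the same entropy, so our lower bounds also apply to maximising output entropy.

Our proof uses the arithmetisation of Lund et al. [20], Shamir [22] and Shen [23], arranged as a chain of polynomials as in Trevisan and Vadhan [27]. Feige and Kilian [14] used arithmetisation for games that capture exponential time. The closest argument to ours is that of Ito, Kobayashi and Matsumoto [17], who capture PSPACE by no-signalling conditions, that is, by equalities between marginal distributions. Capacity offers no way to demand such equalities, since it only rewards entropy. We enforce them by adapting the self-loops used in the textbook reduction from disjoint paths to perfect matching.

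**The Blahut-Arimoto algorithm.** This algorithm ([3], [6]) starts from the uniform prior. At each step it multiplies $Q(x)$ by $2^{D(W_x\|QW)}$ and renormalises. With $2^n$ inputs, $k$ steps give the capacity to within $n/k$. Each step treats all inputs in parallel, as does the algorithm of Luby and Nisan for positive linear programs [19]. This will give our upper bounds.

**An example: observing one field of a record.** Let the secret be a record $(v,v_0,v_1)$ of three $L$-bit fields, drawn from some set of legal records, and put $v_2=v_3=v$. The system tosses two coins to choose $r\in\{0,1,2,3\}$ and outputs $Y=(r,v_r)$. Every row of this channel has entropy 2, so

$$I(Q,W)=\frac14\sum_{r=0}^3H(v_r)=L-D(QW\|U),\tag{2}$$

where $U$ is uniform on the $2^{L+2}$ outputs. The capacity is therefore $L$ exactly when some distribution on legal records makes every field uniform. Our hard programs have this form.

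## 3. Program model and assumptions

A *program* $P$ is a Boolean circuit with $n\ge1$ secret bits $x$ and $c$ fair coins $r$. Its size $s$ counts all gates, including inputs and outputs. The attacker sees $P(x,r)$, so the channel is $W(y|x)=\Pr_r[P(x,r)=y]$. We write $C(P)$ for its capacity. The analyst is given the whole circuit.

We express approximation as a decision problem. An instance of the *capacity problem* consists of a program $P$, a rational threshold $a$ and a rational *gap* $g>0$. We are promised that

$$C(P)\ge a\qquad\text{or}\qquad C(P)\le a-g,$$

and must say which holds. An estimate with error less than $g/2$ settles the question. The problem is *in* a complexity class if some language in the class separates the two cases. Hardness is under deterministic polynomial-time many-one reductions. Figure 1 summarises our results, all of which concern the worst case.

| Smallest gap allowed | Programs | Complexity |
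|---|---|---|
| $\varepsilon n$ | all | in PH |
| $\varepsilon a+c+1$ | at most $c$ coins, $c$ fixed | in PH |
| anywhere from $s^{1-\delta}$ down to $1/s$ | all, or two coins | PSPACE-complete |
| $2^{-s}$ | all, or two coins | EXP-complete |

Figure 1. The capacity problem, for fixed $\varepsilon>0$ and $0<\delta<1$

## 4. A hard program with two coins

We begin by writing a computation as a chain of polynomials, each of which can be evaluated from the restriction of the next to a line. Let $\mathbf e_j$ denote the $j$th unit vector.

**Lemma 4.1:** Let $A$ be a language in EXP. From a word $w$ one can compute, in polynomial time, a number $u\ge1$ in unary, a number $m\ge1$ in binary, and a representation of a field $\mathbb F$ of size $q=2^\ell$ with $4m\le q<8m$, such that there are polynomials $f_0,\dots,f_m:\mathbb F^u\to\mathbb F$ with these properties.

1. Each $f_i$ has degree at most 2 in each variable.
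2. $f_m\equiv1$. Also $f_0\equiv1$ if $w\in A$, and $f_0\equiv0$ otherwise.
3. For each $i<m$ there are a coordinate $j(i)$ and a rule $\Phi_i$ such that
$$f_i(z)=\Phi_i(z,f_{i+1}[z]),\qquad\text{where } f_{i+1}[z](\rho)=f_{i+1}(z+\rho\,\mathbf e_{j(i)}).$$
Given $w$, $i$, $z$ and any univariate $h$ of degree at most 2, both $j(i)$ and $\Phi_i(z,h)$ can be computed in time polynomial in $|w|$.

If $A$ is in PSPACE, then $m$ can be taken polynomial in $|w|$.

In the usual interactive proof, a prover defends a claimed value of $f_i(z)$ by naming a polynomial $h$ that is supposed to equal $f_{i+1}[z]$. The verifier moves to a random point of the line and continues with the value that $h$ predicts there. We split this random move into $\ell$ binary choices, using a basis $\beta_1,\dots,\beta_\ell$ of $\mathbb F$ over $\mathbb F_2$. We also let the proof start again whenever it succeeds.

**Nodes.** The *layers* are the pairs $(i,t)$ with $0\le i<m$ and $0\le t\le\ell$, followed by $(m,0)$, in lexicographic order. We number them with $\kappa$ bits, taking $\kappa$ as small as possible. Some numbers may be unused.

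A *node* is a triple $(\lambda,z,h)$, where $\lambda$ is any $\kappa$-bit number, $z\in\mathbb F^u$, and $h$ is a polynomial over $\mathbb F$ of degree at most 2. Nodes correspond exactly to strings of $L=\kappa+u\ell+3\ell$ bits. The *start nodes* are those of the form $((0,0),z,1)$, where 1 is the constant polynomial. They make up a fraction

$$\sigma=2^{-\kappa}q^{-3}=\Omega(m^{-5})$$

of all nodes.

**Legal records.** A record $(v,v_0,v_1)$ of three nodes is legal if it has one of four forms.

- *Claim:* $v=((i,0),z,h)$ with $i<m$, and $v_0=v_1=((i,1),z,h')$, where $\Phi_i(z,h')=h(0)$.
- *Shift:* $v=((i,t),z,h)$ with $1\le t\le\ell$, and, writing $\lambda$ for the next layer,
$$v_0=(\lambda,z,h),\qquad v_1=(\lambda,\ z+\beta_t\mathbf e_{j(i)},\ h(\cdot+\beta_t)).$$
- *Restart:* $v=((m,0),z,h)$ with $h(0)=1$, and $v_0=v_1=((0,0),z,1)$.
- *Idle:* $v=v_0=v_1$, and this node is not a start node.

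Legality can be checked in polynomial time. So the program $P_w$ in Figure 2 can be built as a circuit in time polynomial in $|w|$.

```
secret: (v, v0, v1)
if the record is not legal, replace it by a fixed idle record
toss two coins to obtain r in {0,1,2,3}
if r = 0, output (r, v0)
if r = 1, output (r, v1)
otherwise, output (r, v)
```

Figure 2. The program $P_w$

**Theorem 4.1:** If $w\in A$, some prior makes the output of $P_w$ uniform, and $C(P_w)=L$. If $w\notin A$, then under every prior the output is at total variation distance at least $\sigma/10$ from uniform, and
$$C(P_w)\le L-\sigma^2/50.$$

*Proof Sketch:* If $w\in A$, the honest prover's moves circulate through one node for each layer and each $z$, and idle records cover the other nodes. Conversely, a prior that makes all fields nearly uniform describes a flow that is nearly conserved. Start nodes cannot idle, so about a fraction $\sigma$ of this flow must complete the proof and restart. If $w\notin A$, a potential that measures how false the current claim is rises at each restart. It never falls on average over $v_0$ and $v_1$, which contradicts conservation.

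The construction needs $\sigma$ to be an inverse polynomial in $m$. Otherwise the idle records would hide the proof. This is why a node holds only the latest message of the prover, and why that message has constant degree.

## 5. Lower bounds on the cost of capacity

For a language in PSPACE, Theorem 4.1 gives an inverse polynomial gap. To enlarge it we place many records side by side. Entropy is subadditive, so all the records can share the same two coins.

**Theorem 5.1:** For every fixed $0<\delta<1$, the capacity problem with gap $g\ge s^{1-\delta}$ is PSPACE-hard for programs with two coins.

A record describes just one step of the proof. The program therefore stays small even when the chain is exponentially long, and only the gap shrinks.

**Theorem 5.2:** The capacity problem with gap $g\ge2^{-s}$ is EXP-hard for programs with two coins.

## 6. Matching upper bounds

The sums in a step of the Blahut-Arimoto algorithm have exponentially many terms, and we will only approximate them. The following form of Arimoto's convergence argument [3] shows that these errors do not build up in the estimate.

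**Lemma 6.1:** Let $W$ have $2^n$ inputs and capacity $C$. Put $G_0\equiv0$ and
$$Z_t=\sum_x2^{G_t(x)},\qquad Q_t(x)=2^{G_t(x)}/Z_t,\qquad G_{t+1}=G_t+d_t,$$
where $d_t$ is any function with $|d_t(x)-D(W_x\|Q_tW)|\le\eta$ for all $x$. Then $\log Z_t\le n+t(C+\eta)$, and for every $k\ge1$,
$$C-\eta\ \le\ \frac1k\max_xG_k(x)\ \le\ C+\eta+\frac nk.$$

Each iteration costs one level of recursion, or a constant number of levels of PH.

**Theorem 6.1:** For programs with any number of coins, the capacity problem is

1. in EXP when $g\ge2^{-s}$;
2. in PSPACE when $g\ge1/s$;
3. in level $O(1/\varepsilon)$ of PH when $g\ge\varepsilon n$, for fixed $0<\varepsilon\le1$.

In each case the same resources compute an estimate of $C(P)$ with error at most $g/2$.

The exponent $1-\delta$ in Theorem 5.1 therefore cannot be raised to 1, even with a small constant factor, unless PSPACE = PH.

An error of $\varepsilon n$ is of little use when the capacity is much smaller than $n$. If the number of coins is bounded, hashing shortens the secret to a constant multiple of the threshold, and we obtain a relative error.

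**Theorem 6.2:** Fix $\varepsilon>0$ and $c$. For programs with at most $c$ coins, the capacity problem with gap $g\ge\varepsilon a+c+1$ is in PH.

## 7. Application to other forms of leakage analysis

By Theorem 5.1, a deterministic polynomial-time analyser that calls a SAT solver cannot always find capacity to within $s^{1-\delta}$ bits, unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$. An exact model counter does not suffice either, unless $\mathrm{PSPACE}=\mathrm P^{\#\mathrm P}$. For comparison we record three standard consequences of approximate counting.

**Lemma 7.1:** The following can be computed to within $1/s$ in polynomial time with an oracle in PH:

1. the capacity of a program with no coins;
2. $I(Q,W)$, when $Q$ is sampled by a given circuit;
3. the min-entropy capacity $\log\sum_y\max_xW(y|x)$, which is the worst case of the leakage measure of [25].

The second item suggests searching over executable models of the users. The next result shows that such a search can miss a large amount of leakage.

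**Corollary 7.1:** Suppose PSPACE $\ne$ PH. For every $0<\delta<1$ and every polynomial $p$, there are infinitely many programs for which every prior sampled by a circuit of size at most $p(s)$ has $I(Q,W)<C(P)-s^{1-\delta}$.

Shannon capacity and min-entropy capacity belong to one family. For $\alpha\in(0,\infty)$ with $\alpha\ne1$, the *Rényi capacity* is
$$C_\alpha=\max_Q\frac{\alpha}{\alpha-1}\log\sum_y\Big(\sum_xQ(x)W(y|x)^\alpha\Big)^{1/\alpha}.\tag{3}$$
We put $C_1=C$. The limit as $\alpha\to\infty$ is min-entropy capacity. Every finite order is hard. If we allow more coins, this is so even for very shallow code.

**Theorem 7.1:** Fix $\alpha\in(0,\infty)$ and $0<\delta<1$. The capacity problem for $C_\alpha$ with gap $g\ge s^{1-\delta}$ is PSPACE-hard for programs, with any number of coins, in which each output bit depends on at most four secret bits and coins in total.

## 8. Conclusion

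Capacity removes the need to know how a system is used, and we have determined what this costs for loop-free programs. Leakage under a given samplable prior can be approximated in the polynomial hierarchy. Approximating the leakage under the worst prior is PSPACE-complete at every additive error from $1/s$ to $s^{1-\delta}$, even with two coins. These results concern programs with exponentially many secrets, and do not affect the statistical analysis of small matrices in [10].

We leave two questions open. The first is the case of exactly one coin, which is closely related to approximating the largest matching in a graph described by a circuit. The second is approximation to within a constant factor for programs with many coins. The gap in our lower bound is a vanishing fraction of the capacity, and Theorem 6.2 needs the number of coins to be fixed.

## References

[1] M. Agarwal. PSPACE hardness of approximating the capacity of Markoff channels with noiseless feedback. arXiv:1703.08625, 2017.

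[2] B. Applebaum, Y. Ishai, and E. Kushilevitz. Cryptography in NC⁰. *SIAM J. Comput.*, 36(4), 2006.

[3] S. Arimoto. An algorithm for computing the capacity of arbitrary discrete memoryless channels. *IEEE Trans. Inform. Theory*, 18(1), 1972.

[4] A. Bhattacharyya, A. Mehta, and Y. Zhao. On the undecidability of quantum channel capacities. arXiv:2601.22471, 2026.

[5] F. Biondi, M. A. Enescu, A. Heuser, A. Legay, K. S. Meel, and J. Quilbeuf. Scalable approximation of quantitative information flow in programs. In *VMCAI*, 2018.

[6] R. E. Blahut. Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inform. Theory*, 18(4), 1972.

[7] P. Černý, K. Chatterjee, and T. A. Henzinger. The complexity of quantitative information flow problems. In *CSF*, 2011.

[8] R. Chadha, D. Kini, and M. Viswanathan. Quantitative information flow in Boolean programs. In *POST*, 2014.

[9] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *J. ACM*, 28(1), 1981.

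[10] K. Chatzikokolakis, T. Chothia, and A. Guha. Calculating probabilistic anonymity from sampled data. Manuscript.

[11] K. Chatzikokolakis, C. Palamidessi, and P. Panangaden. Anonymity protocols as noisy channels. *Information and Computation*, 206, 2008.

[12] I. Csiszár. Generalized cutoff rates and Rényi's information measures. *IEEE Trans. Inform. Theory*, 41(1), 1995.

[13] T. van Erven and P. Harremoës. Rényi divergence and Kullback-Leibler divergence. *IEEE Trans. Inform. Theory*, 60(7), 2014.

[14] U. Feige and J. Kilian. Making games short. In *STOC*, 1997.

[15] L. Fortnow, R. Impagliazzo, V. Kabanets, and C. Umans. On the complexity of succinct zero-sum games. *Computational Complexity*, 17(3), 2008.

[16] O. Goldreich and S. Vadhan. Comparing entropies in statistical zero knowledge with applications to the structure of SZK. In *CCC*, 1999.

[17] T. Ito, H. Kobayashi, and K. Matsumoto. Oracularization and two-prover one-round interactive proofs against nonlocal strategies. In *CCC*, 2009.

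[18] H. Kobayashi, F. Le Gall, and H. Nishimura. Generalized quantum Arthur-Merlin games. *SIAM J. Comput.*, 48(3), 2019.

[19] M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. In *STOC*, 1993.

[20] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 39(4), 1992.

[21] J. K. Millen. Covert channel capacity. In *IEEE Symposium on Security and Privacy*, 1987.

[22] A. Shamir. IP = PSPACE. *J. ACM*, 39(4), 1992.

[23] A. Shen. IP = PSPACE: simplified proof. *J. ACM*, 39(4), 1992.

[24] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Math. Comp.*, 54, 1990.

[25] G. Smith. On the foundations of quantitative information flow. In *FoSSaCS*, 2009.

[26] L. Stockmeyer. On approximation algorithms for #P. *SIAM J. Comput.*, 14(4), 1985.

[27] L. Trevisan and S. Vadhan. Pseudorandomness and average-case complexity via uniform reductions. *Computational Complexity*, 16(4), 2007.

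[28] H. Yasuoka and T. Terauchi. On bounding problems of quantitative information flow. In *ESORICS*, 2010.

## Appendix

### 1. Proof of Lemma 4.1

Consider a Boolean function $B$ of $u$ variables, initially the constant 1, and three kinds of instruction:
$$B\leftarrow B\wedge K,\qquad B\leftarrow\forall z_j\,B,\qquad B\leftarrow\exists z_j\,B.$$
Here $K$ is a clause on distinct variables. We first find a list of instructions that ends with $B\equiv1$ if $w\in A$, and with $B\equiv0$ otherwise.

If $A$ is in PSPACE, reduce $w$ to a closed quantified Boolean formula in prenex conjunctive normal form. Conjoin its clauses, and then apply its quantifiers from the inside out. This list has polynomial length.

If $A$ is in EXP, it is accepted by an alternating machine with binary choices that uses polynomial space [9]. Let $\mathrm{next}(\mathbf a,\xi,\xi')$ be the successor of configuration $\mathbf a$, chosen by the bit $\xi$ if $\mathbf a$ is existential and by $\xi'$ if it is universal. Halting configurations are their own successors. By introducing variables $\mathbf d$ for the gates of a circuit, we obtain a polynomial-size CNF formula $\varphi$ such that
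$$\exists\mathbf d\ \varphi(\mathbf a,\xi,\xi',\mathbf b,\mathbf d)\iff\mathbf b=\mathrm{next}(\mathbf a,\xi,\xi').$$

Let $R_0(\mathbf a)$ say that $\mathbf a$ is accepting. With a suitable encoding this is a clause with one literal. Put
$$R_{t+1}(\mathbf a)=\exists\xi\,\forall\xi'\,R_t(\mathrm{next}(\mathbf a,\xi,\xi')).$$
One block of polynomially many instructions turns $R_t$ into $R_{t+1}$:

1. Conjoin clauses expressing $\mathbf a=\mathbf b$, and apply $\exists\mathbf a$. This leaves $R_t(\mathbf b)$.
2. Conjoin $\varphi$, and apply $\exists\mathbf d$ and $\exists\mathbf b$.
3. Apply $\forall\xi'$ and then $\exists\xi$.

Repeat the block as many times as there are configurations. Then conjoin clauses fixing $\mathbf a$ to the initial configuration, and apply $\exists\mathbf a$. The result is the required constant. The list has exponential length, but any instruction can be found from its index in polynomial time.

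In both cases, insert after each instruction $u$ further steps, called *linearisations*, one for each variable. Let $m$ be the total number of steps, and let $q$ be the least power of two with $q\ge4m$. The field $\mathbb F$ can be constructed deterministically in time polynomial in $\ell$ [24].

We now apply the steps to polynomials, starting from the constant 1. For a polynomial $f$, write $f^0$ and $f^1$ for the results of setting $z_j$ to 0 and to 1. Write $\tilde K$ for the multilinear polynomial of a clause, which is 1 minus the product of its negated literals. The steps replace $f$ by
$$\tilde Kf,\qquad f^0f^1,\qquad 1-(1-f^0)(1-f^1),\qquad(1-z_j)f^0+z_jf^1$$
for a clause, $\forall z_j$, $\exists z_j$ and the linearisation of $z_j$, respectively. Number the resulting polynomials backwards, so that the first is $f_m\equiv1$ and the last is $f_0$.

The first three operations agree with the Boolean instructions on $\{0,1\}^u$. They are applied only to multilinear polynomials, so they produce degree at most 2 in each variable. A linearisation keeps the values on $\{0,1\}^u$, makes the degree in $z_j$ at most 1, and raises no other degree. This proves property 1. The polynomial $f_0$ is multilinear and constant on $\{0,1\}^u$, so it is constant. This proves property 2.

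For property 3, let $j=j(i)$ be the variable named in the step, or 1 for a clause. If $h=f_{i+1}[z]$, then
$$f_{i+1}(z)=h(0),\qquad f_{i+1}^0(z)=h(-z_j),\qquad f_{i+1}^1(z)=h(1-z_j).$$
Substituting these expressions into the four operations defines $\Phi_i$. □

### 2. Proof of Theorem 4.1

An illegal record has the same row as a legal one, so it is enough to consider priors on legal records.

**The case $w\in A$.** For each layer and each $z$ we call one node *honest*. In layer $(0,0)$ it is the start node. In the layers $(i,1),\dots,(i,\ell),(i+1,0)$ it is the node with $h=f_{i+1}[z]$.

Since $f_0\equiv1$, every honest node in a layer $(i,0)$ has $h(0)=f_i(z)$. Each honest node $v$ is then the first field of a legal record, not an idle one, whose other fields are honest:

- for a claim, this is property 3 of Lemma 4.1;
- for a shift, it follows from $f_{i+1}[z](\rho+\beta_t)=f_{i+1}[z+\beta_t\mathbf e_{j(i)}](\rho)$;
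- for a restart, it follows from $f_m\equiv1$.

Choose this record for each honest node. For every other node choose its idle record, which is legal because all start nodes are honest.

The maps $v\mapsto v_0$ and $v\mapsto v_1$ defined by these records are permutations. Indeed, they fix the nodes that are not honest. On honest nodes they advance the layer cyclically and translate $z$ by a vector that depends only on the layer. The uniform prior on the chosen records therefore makes every field uniform. By (2), $C(P_w)=L$.

**The case $w\notin A$.** Let $S_t$ be the $\mathbb F_2$-span of $\beta_t,\dots,\beta_\ell$. Thus $S_1=\mathbb F$ and $S_{\ell+1}=\{0\}$. Define a potential on nodes by

$$\phi((i,0),z,h)=\frac{2i}{q}+\mathbf 1[h(0)\ne f_i(z)],$$

$$\phi((i,t),z,h)=\frac{2(i+1)}{q}+\Pr_{\rho\in S_t}\big[h(\rho)\ne f_{i+1}[z](\rho)\big]\qquad(1\le t\le\ell).$$

Put $\phi=0$ on nodes with unused layer numbers. Since $q\ge4m$, we have $0\le\phi\le3/2$. Define the *gain* of a record to be
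$$\tfrac12\phi(v_0)+\tfrac12\phi(v_1)-\phi(v).$$
We bound it for each kind of legal record.

- An idle record has gain 0.
- A shift has gain 0. The set $S_t$ is the disjoint union of $S_{t+1}$ and $\beta_t+S_{t+1}$, and $v_0$ and $v_1$ measure the disagreement on these two halves. This includes $t=\ell$, when the next layer is $(i+1,0)$.
- A claim has gain at least 0. The first term of $\phi$ rises by $2/q$. If $h(0)=f_i(z)$, the second term starts at 0 and cannot fall. Otherwise $\Phi_i(z,h')\ne f_i(z)$, so $h'\ne f_{i+1}[z]$. These two polynomials agree on at most two points, so the second term falls by at most $2/q$.
- A restart has gain at least $1/2$. Here $h(0)=1=f_m(z)$, so $\phi(v)=2m/q\le1/2$. Since $f_0\equiv0$, every start node has potential 1.

Fix a prior. Let $\Delta_r$ be the total variation distance of $v_r$ from a uniform node. The distance of the output from $U$ is
$$\Delta=\tfrac14(\Delta_0+\Delta_1+2\Delta_2).$$
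The expectation of $\phi(v_r)$ differs from the uniform average of $\phi$ by at most $\frac32\Delta_r$. Hence
$$\mathbb E[\text{gain}]\le\tfrac32\big(\tfrac12\Delta_0+\tfrac12\Delta_1+\Delta_2\big)=3\Delta.$$

On the other hand, $v_0$ is a start node with probability at least $\sigma-\Delta_0\ge\sigma-4\Delta$. The only legal records in which this happens are restarts. Hence
$$\mathbb E[\text{gain}]\ge\tfrac12(\sigma-4\Delta).$$

The two bounds give $\Delta\ge\sigma/10$. Pinsker's inequality gives $D(QW\|U)\ge2\Delta^2\ge\sigma^2/50$, and (2) completes the proof. □

### 3. Proofs for Section 5

*Proof of Theorem 5.1:* Take a PSPACE-complete language $A$. Let $s_1$ be the size of $P_w$ and put $\gamma=\sigma^2/50$. Both $s_1$ and $1/\gamma$ are polynomial in $|w|$.

Let $P^{(k)}$ take $k$ records as its secret and replace each illegal one as before. It tosses two coins to obtain a single $r$, and outputs $(r,v_r^1,\dots,v_r^k)$. Its size $s$ is at most $ks_1$. Under any joint prior on the records, its mutual information is
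$$\frac14\sum_rH(v_r^1,\dots,v_r^k)\le\sum_{b=1}^k\frac14\sum_rH(v_r^b)\le k\,C(P_w).$$
Independent copies of an optimal prior give equality. So $C(P^{(k)})$ equals $kL$ if $w\in A$, and is at most $kL-k\gamma$ otherwise.

Choose $k=\lceil s_1/\gamma\rceil^{\lceil1/\delta\rceil}$, which is polynomial in $|w|$. Then $k\gamma\ge k^{1-\delta}s_1\ge s^{1-\delta}$. The reduction outputs $(P^{(k)},kL,k\gamma)$. □

*Proof of Theorem 5.2:* Take an EXP-complete language and output $(P_w,L,\sigma^2/50)$. We have $\sigma\ge2^{-L}$, $s\ge3L$ and $L\ge9$. The gap is therefore at least $2^{-2L-6}\ge8\cdot2^{-s}$. □

### 4. Proofs for Section 6

*Proof of Lemma 6.1:* Write $D_x=D(W_x\|Q_tW)$. Put $\Lambda=\sum_xQ_t(x)2^{D_x}$ and $Q'(x)=Q_t(x)2^{D_x}/\Lambda$. By (1) and the data processing inequality,
$$\log\Lambda=\sum_xQ'(x)D_x-D(Q'\|Q_t)=I(Q',W)+D(Q'W\|Q_tW)-D(Q'\|Q_t)\le C.$$
Thus $Z_{t+1}/Z_t\le2^\eta\Lambda\le2^{C+\eta}$. Since $Z_0=2^n$ and $\max_xG_k(x)\le\log Z_k$, both upper bounds follow.

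If $Q^*$ achieves capacity, then (1) gives $\sum_xQ^*(x)d_t(x)\ge C-\eta$ for every $t$. Summing over $t<k$ gives $\max_xG_k(x)\ge k(C-\eta)$. □

We use Stockmeyer's theorem [26] in its relativised form. Suppose that a function $F(w,b)$ with non-negative integer values is computable in polynomial time with an oracle $O$, and that $b$ ranges over strings of polynomial length. Then $\sum_bF(w,b)$ can be approximated to within a factor $1+1/p$ by a deterministic algorithm with a $\Sigma_2^O$ oracle, in time polynomial in $|w|$ and $p$.

*Proof of Theorem 6.1:* Put $k=\lceil4n/g\rceil$, and let $\eta$ be the largest power of two that is at most $\min(g/4,1)$. The estimate in Lemma 6.1 then lies between $C-g/4$ and $C+g/2$, which separates the two cases.

We will make every $d_t(x)$ a non-negative multiple of $\eta/2$. Since $C\le n$, the lemma shows that for $t\le k$,
$$0\le G_t(x)\le\log Z_t\le M:=n+k(n+1).$$
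Put
$$N(x,y)=\#\{r:P(x,r)=y\},\qquad A_t(y)=\sum_{(x',r'):\,P(x',r')=y}2^{G_t(x')}.$$
Then
$$D(W_x\|Q_tW)=2^{-c}\sum_r\log\frac{N(x,P(x,r))\,Z_t}{A_t(P(x,r))}.\tag{4}$$
Each logarithm lies in $[-c,M]$, because $1\le N(x,y)\le A_t(y)\le2^cZ_t$ when $y=P(x,r)$.

We define $d_t(x)$ by a deterministic procedure in three stages.

1. Approximate the three sums $N$, $Z_t$ and $A_t$ to within factors $2^{\eta/16}$. From them compute the logarithm in (4) to within $\eta/4$, and clip it to $[-c,M]$.
2. Add $c$ to these values, approximate their average over $r$ to within $\eta/4$, and subtract $c$. Relative error $\eta/(4(M+c))$ in the average is enough.
3. Round to the nearest non-negative multiple of $\eta/2$.

The total error is less than $\eta$. All sums have non-negative terms. After scaling and rounding, the terms are integers whose length is polynomial in $s$, $M$ and $\log(1/\eta)$.

If $g\ge2^{-s}$, then $k$ and $M$ are at most exponential in $s$. We store each $G_t$ as a table and compute the sums directly, in exponential time.

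If $g\ge1/s$, then $k$, $M$ and $1/\eta$ are polynomial in $s$. To compute $G_{t+1}(x)$ we run through the terms of each sum, recomputing values of $G_t$ when they are needed. The recursion has depth $k$, and each level uses polynomial space.

If $g\ge\varepsilon n$, then $k\le\lceil4/\varepsilon\rceil$, and $M$ and $1/\eta$ are polynomial in $s$. Two applications of Stockmeyer's theorem, one for each of stages 1 and 2, compute $G_{t+1}$ a constant number of levels of PH above $G_t$. One more level finds $\max_xG_k(x)$. This argument also applies when the program has gates that query an NP oracle. □

*Proof of Theorem 6.2:* The instance is trivial unless $g\le a\le n$, so we may assume $1\le a\le n$. By adding unused coins, assume there are exactly $c$, and put $J=2^c$. For any program, let
$$C'(P)=\max_Q\frac1J\sum_rH(P(X,r)),\qquad X\sim Q.$$
This is the capacity when the coins are revealed as well, so $C(P)\le C'(P)\le C(P)+c$.

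Put $k=(s+4)^2$ and $b=\lceil Jka\rceil$. For an $\mathbb F_2$-linear map $T$ from $k$-tuples of outputs to $b$ bits, define
$$P_T((x_1,\dots,x_k),r)=T(P(x_1,r),\dots,P(x_k,r)).$$
If $C(P)\le a-g$, subadditivity shows that for every $T$,
$$C'(P_T)\le k(a-g+c)\le k(a-1)-\varepsilon ka.\tag{5}$$

Now suppose $C(P)\ge a$, and draw the $x_i$ independently from a prior achieving $C'(P)$. Fix $r$. Let $H_r$ be the entropy of one output, and let $Y$ be the $k$-tuple of outputs, with distribution $\mu$. A uniformly random $T$ maps two distinct tuples to the same value with probability $2^{-b}$. By Jensen's inequality,
$$\mathbb E_T\,H(TY)\ge\mathbb E\big[-\log(\mu(Y)+2^{-b})\big]\ge\mathbb E\min(-\log\mu(Y),\,b)-1.$$

The variable $-\log\mu(Y)$ is a sum of $k$ independent non-negative terms of mean $H_r$. There are at most $2^s$ outputs, so each term exceeds $s+\tau$ with probability at most $2^{-\tau}$, for all $\tau\ge0$. Each term therefore has standard deviation at most $s+3$. It follows that
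$$\mathbb E_T\,H(TY)\ge\min(kH_r,b)-\sqrt k\,(s+3)-1\ge\min(kH_r,b)-k.$$
The average of $\min(kH_r,b)$ over $r$ is at least $ka$. Indeed, either some term equals $b\ge Jka$, or the average equals $kC'(P)$. So some $T$ satisfies
$$C'(P_T)\ge k(a-1).\tag{6}$$

A row of the channel that reveals the coins and the output of $P_T$ is determined by a list of $J$ strings of $b$ bits. An NP oracle can tell which lists occur. Take the list itself as the secret, and replace a list that does not occur by the list of the all-zero input. This gives a program with an NP oracle, with capacity $C'(P_T)$ and with $n'=Jb\le2J^2ka$ secret bits.

The gap between (5) and (6) is at least $\varepsilon n'/(2J^2)$. We guess $T$ and apply the algorithm for part 3 of Theorem 6.1. □

### 5. Proofs for Section 7

*Proof of Lemma 7.1:* With no coins, the capacity is the logarithm of the number of possible outputs, and these form a set in NP. Mutual information is the average, over the coins of the sampler and of the program, of $\log(W(y|x)/QW(y))$. Both probabilities are normalised counts, and the logarithm is polynomially bounded, so it can be treated like (4). For min-entropy capacity, approximate $N(x,y)$, maximise this approximation over $x$ using one more level of PH, and approximate the sum over $y$. Each case uses Stockmeyer's theorem a constant number of times. □

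*Proof of Corollary 7.1:* Suppose that all but finitely many programs have a sampler of size at most $p(s)$ that comes within $s^{1-\delta}$ of capacity. Consider an instance with gap at least $s^{1-\delta/2}$. Guess a sampler, estimate its mutual information to within 1 by Lemma 7.1, and accept if the estimate is at least $a-s^{1-\delta}-1$. This is correct for all sufficiently large $s$, and smaller programs can be handled directly. So a problem that is PSPACE-hard by Theorem 5.1 lies in PH. □

*Proof of Theorem 7.1:* Write $D_\beta$ for Rényi divergence of order $\beta$. All non-zero entries in the channel of $P_w$ equal $1/4$. Substituting this into (3), or using (2) when $\alpha=1$, gives
$$C_\alpha(P_w)=L-\min_QD_{1/\alpha}(QW\|U).$$
Distributions at total variation distance $\Delta$ satisfy $D_\beta\ge2\min(\beta,1)\Delta^2$, by Pinsker's inequality for Rényi divergence and monotonicity in $\beta$ [13]. Take $A$ to be PSPACE-complete. By Theorem 4.1, $C_\alpha(P_w)$ equals $L$ if $w\in A$, and is at most $L-\min(1,1/\alpha)\sigma^2/50$ otherwise.

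Next we make the program local. Extend the secret with a value for each gate of the circuit that checks legality. Use the fixed idle record unless these values describe a correct accepting computation. The set of rows is unchanged, and each output bit is now a formula of polynomial size.

For any function $F$ given by such formulas, Applebaum, Ishai and Kushilevitz [2] construct in polynomial time a *perfect randomised encoding* $\hat F(\zeta,r')$ in which each output bit depends on at most four input bits. The value $F(\zeta)$ can always be recovered from $\hat F(\zeta,r')$, and for uniform $r'$ the distribution of $\hat F(\zeta,r')$ depends only on $F(\zeta)$. Apply this with $\zeta=(x,r)$, treating $r'$ as further coins. The effect on the channel is to split each output into several, in proportions that do not depend on $x$. This changes neither mutual information nor the expression in (3).

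Finally, run $k$ copies with separate secrets and independent coins. This preserves locality and multiplies $C_\alpha$ by $k$. The lower bound comes from product priors. The upper bound comes from the identity $C_\alpha=\min_R\max_xD_\alpha(W_x\|R)$ [12] and the additivity of $D_\alpha$ on product distributions. A polynomial choice of $k$, as in the proof of Theorem 5.1, makes the gap at least $s^{1-\delta}$. □
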